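# Error Analysis for Nonlinear Filtering in Large Random Networks: The Exact Limiting Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a particle filter is the sum of a Monte Carlo term and the error of the conditional mean. We find the exact limiting distribution of the second term for networks of $n$ nonlinear, non-Gaussian units, as $n\to\infty$ at a fixed horizon. The units are coupled by one known Gaussian random matrix, the same at every step. Their transition law must depend smoothly on the input and satisfy moment and nondegeneracy conditions. Their sensors must have a density and determine the law of the state. For all but countably many values of the fraction of monitored units, the error of a unit converges to the error in an explicit single-unit problem. The parameters of that problem solve a pair of matrix equations that replace the Riccati equation, and they maximize an explicit potential among the solutions. No log-concavity, stability or weak coupling is assumed. Two examples are given.

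## I. INTRODUCTION

This paper concerns the part of the filtering error that no number of particles can remove. We determine its distribution for a class of high-dimensional, nonlinear and non-Gaussian systems with a time-invariant random coupling.

Liu, Wei and Spall [1] seek an error distribution for the particle filter (PF) [2] that would play the role of the Kalman covariance. They split the error of the PF estimate as

$$\hat{\mathbf x}_T-\mathbf x_T=\big(\hat{\mathbf x}_T-E[\mathbf x_T|\mathbf z_{1:T}]\big)+\big(E[\mathbf x_T|\mathbf z_{1:T}]-\mathbf x_T\big).\tag{1}$$

Under suitable conditions the first term is asymptotically normal and of order $m^{-1/2}$ in the number $m$ of particles [1], [3]. Ref. [4] gives recent nonasymptotic bounds on the particle approximation. The second term therefore dominates for large $m$. It need not be normal, and [1] leaves its analysis open.

In general only bounds on this term are available, such as the posterior Cramér–Rao bound [5]. Ref. [6] obtains its asymptotic variance for slowly varying scalar linear systems.

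High dimension gives exact answers in static problems. Refs. [7], [8] find the optimal error of linear and generalized linear models with a Gaussian matrix. Refs. [9], [10] find the mutual information for two layers and for any number of layers. In the language of filtering, these layered models draw an independent matrix at every step. For a matrix that stays fixed, [11] predicts the error for binary units by the nonrigorous replica method, and [12] treats linear Gaussian dynamics. The limit of the unobserved dynamics is known [13]. We know of no proof that identifies the optimal error of such networks beyond the linear Gaussian case.

Reusing the matrix causes two difficulties. The signal depends on the matrix, and there is no last layer that can be removed on its own. We handle them by combining two arguments. One is adaptive interpolation [14], in the order-preserving form of [15]. The other is a cavity argument in the tradition of [16]–[18], which we apply to a small positive fraction of the units. Together they give a variational formula for the likelihood, valid for arbitrary sensors. We then extract the error distribution with sparse extra observations, as in [19], and remove those observations by an observability argument related to [20].

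Section II describes the model and the single-unit problem. Section III states and proves the theorem. Section IV gives two examples, and Section V concludes. Four lemmas are proved in the appendix.

## II. PROBLEM STATEMENT AND SINGLE-UNIT FILTER

### A. Discrete-Time State-Space Model

Fix a horizon $T\ge2$ and put $d=T-1$. The state $\mathbf x_k=(x_{1,k},\dots,x_{n,k})$ and the measurements satisfy

$$x_{i,k+1}=f_k(x_{i,k},h_{i,k},w_{i,k}),\qquad h_{i,k}=\frac1{\sqrt n}\sum_{j=1}^nG_{ij}\varphi(x_{j,k}),\qquad z_{i,k}=\mathsf s_k(x_{i,k},v_{i,k}).\tag{2}$$

The $G_{ij}$ are independent standard normal variables, known to the filter. The initial states and the noises are independent of each other and of $G$, and their laws do not depend on $i$ or $n$. States and measurements lie in standard Borel spaces, and $\varphi$ is real-valued.

Unit $i$ has a path $X_i=x_{i,1:T}$ and a record $Z_i=z_{i,1:T}$. Its input and output are the vectors $h_i=(h_{i,k})_{k\le d}$ and $\sigma_i=(\varphi(x_{i,k}))_{k\le d}$. The *sensor* $\mathsf S$ is the conditional law of $Z_i$ given $X_i$. We allow any Markov kernel here, applied independently to each unit.

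Let $P_k(dx'|x,h)$ be the transition law of a unit with input $h$. We assume the following.

**A1.** $P_k(dx'|x,h)=e^{\ell_k(x,x',h)}P_k(dx'|x,0)$, where $\ell_k$ is measurable, vanishes at $h=0$, is twice continuously differentiable in $h$, and satisfies $|\partial_h^2\ell_k|\le K$.

**A2.** There is a function $\Lambda\ge|\varphi|$ such that $\Lambda(x_{i,1})$ has all moments and, for each $\theta\ge1$,
$$\int\Lambda(x')^\theta P_k(dx'|x,h)\le K_\theta\,(1+\Lambda(x)+|h|)^\theta .$$

For example, A1 holds for $x'=f(x)+\gamma h+w$ if the log-density of $w$ has a bounded continuous second derivative. This covers Gaussian, logistic and Student noise, and finite Gaussian mixtures with a common variance. If $\varphi$ is bounded, A2 holds with constant $\Lambda$. It also holds for linear systems whose noise and initial state have all moments.

### B. Single-Unit Filter

Drive one unit by an external input $h\in\mathbb R^d$. Write $X=(x_1,\dots,x_T)$, $Z$ and $\sigma$ for its path, record and output. Define
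$$\ell(X,h)=\sum_{k\le d}\ell_k(x_k,x_{k+1},h_k),\qquad u=\nabla_h\ell,\qquad U=\nabla_h^2\ell+uu^{\mathsf T}.$$

Let $h\sim N(0,\rho)$, where $\rho$ is defined by $\rho=E[\sigma\sigma^{\mathsf T}]$. This is an explicit recursion, because the first $k$ outputs depend only on the first $k-1$ inputs.

**A3.** The matrix $\rho$ is nonsingular.

Let $\mu^*$ be the resulting law of $(X,Z)$. Let $\mu$ be the law of $(X,Z)$ under zero input, and let $\nu$ be its $Z$-marginal.

For matrices $0\preceq q\preceq\rho$ and $r\succeq0$, take independent standard normal vectors $V,W,N$ and set
$$h=\sqrt q\,V+\sqrt{\rho-q}\,W,\qquad Y=\sqrt r\,\sigma+N,\qquad O=(V,Y,Z).\tag{3}$$

The single-unit filter observes $O$. The matrix $q$ represents what the rest of the network reveals about the unit's input, and $r$ represents what it reveals about the unit's output. These matrices must reproduce themselves:
$$(q,r)=\mathsf T(q,r):=\Big(E\big[E[\sigma|O]\,E[\sigma|O]^{\mathsf T}\big],\ E\big[E[u|O]\,E[u|O]^{\mathsf T}\big]\Big).\tag{4}$$

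Equation (4) may have several solutions. We compare them by the potential
$$\Theta(q,r)=\psi(q,r)-\tfrac12\operatorname{tr}(qr),\qquad \psi(q,r)=\mathrm{KL}\big(\operatorname{law}(O)\,\big\|\,N(0,I_{2d})\otimes\nu\big).\tag{5}$$

Put $\mathcal Q=\{0\preceq q\preceq\rho\}$ and $\mathcal R=\{0\preceq r\preceq KI\}$. We will see that $\mathsf T$ is continuous and takes values in $\mathcal Q\times\mathcal R$. The solution set of (4) is therefore compact, and it is nonempty by Brouwer's theorem. Let $\Theta^*$ be the maximum of $\Theta$ on this set, and let $\mathcal M$ be the set of solutions attaining it.

### C. Notation

We write $\mathrm{KL}$ for relative entropy and $\mathrm{MI}$ for mutual information. For matrices, $A\cdot B=\operatorname{tr}(A^{\mathsf T}B)$. The Euclidean or Frobenius norm is $|\cdot|$, and the $L^\theta$ norm is $\|\cdot\|_\theta$. Constants $C$ may depend on the model and on $T$, but not on $n$. We fix a finite set $\mathcal B$ of matrices $0\preceq B\preceq I$ that contains $I$ and spans the symmetric matrices.

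## III. MATHEMATICAL ANALYSIS

### A. Theorem Statement

For the error distribution we need one condition on the sensor.

**A4.** $\mathsf S(dz|X)=\lambda_z(X)\nu_0(dz)$ for some probability measure $\nu_0$, and distinct laws of $X$ give distinct laws of $Z$.

A4 holds for $z=x+v$ if $v$ has a density and its characteristic function is nonzero on a dense set. Uniform noise is allowed.

To include hidden units, let each unit be monitored independently with probability $\pi$. The record of an unmonitored unit is replaced by a blank. This defines a sensor $\mathsf S_\pi$, and a subscript $\pi$ marks the objects built from it.

**Theorem:** *Assume A1–A3, and fix $T$.*

*(i) For every sensor,*
$$F_n:=\frac1nE\,\mathrm{KL}\big(\operatorname{law}(Z_{1:n}|G)\,\|\,\nu^{\otimes n}\big)\ \longrightarrow\ \Theta^*=\max_{q\in\mathcal Q}\min_{r\in\mathcal R}\Theta(q,r).\tag{6}$$

*(ii) Let $\mathsf S$ satisfy A4, and use the sensor $\mathsf S_\pi$. The following holds for all $\pi\in(0,1]$ outside a countable set, and for every $\pi\in(0,1]$ at which $\mathcal M_\pi$ is a single point. There is $(q,r)\in\mathcal M_\pi$ such that*
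$$\big(g(X_1),\,E[g(X_1)|G,Z_{1:n}]\big)\ \xrightarrow{\ \mathrm{dist}\ }\ \big(g(X),\,E[g(X)|O]\big),\tag{7}$$
*with convergence of all moments, for every measurable $g$ whose absolute value is bounded by a polynomial in $\Lambda(x_1),\dots,\Lambda(x_T)$.*

**Corollary:** *In the setting of (ii), suppose that the states are real and $|x|\le\Lambda(x)$. Put $\mathsf e=E[x_T|O]-x_T$.*

*(a) Each coordinate of the second term in (1) converges in distribution to $\mathsf e$.*

*(b) Every PF, with any number of particles, satisfies $\liminf_n n^{-1}E|\hat{\mathbf x}_T-\mathbf x_T|^2\ge E\mathsf e^2$.*

*(c) Suppose that for each $n$ the first term in (1) tends to zero in probability as $m\to\infty$. Then each coordinate of the total error converges in distribution to $\mathsf e$, as $m\to\infty$ and then $n\to\infty$.*

The corollary follows by taking $g(X)=x_T$. Part (b) uses the orthogonality of the two terms in (1).

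### B. Interpolating System

We connect (2) to (3) through a family of filtering problems. Split the units into blocks $\mathcal N_1,\mathcal N_2$ of sizes $n_\alpha=p_\alpha n$. The second block may be empty. Choose numbers $t_{\alpha\beta}\in[0,2]$ and matrices $a_\alpha,b_\alpha\succeq0$ such that
$$c_\alpha:=\Big(1-\sum_\beta t_{\alpha\beta}p_\beta\Big)\rho-a_\alpha\succeq0 .$$
We call such parameters admissible. For $i\in\mathcal N_\alpha$, replace the input and add an observation:
$$h_i=\sum_\beta\sqrt{\frac{t_{\alpha\beta}}n}\sum_{j\in\mathcal N_\beta}G_{ij}\sigma_j+\sqrt{a_\alpha}\,V_i+\sqrt{c_\alpha}\,W_i,\qquad Y_i=\sqrt{b_\alpha}\,\sigma_i+N_i.\tag{8}$$
Here $V_i,W_i,N_i$ are independent standard normal vectors. Dropping the unit index, the data are $D=(G,V,Y,Z)$ and the hidden variables are $(X,W)$. We write $u_i,U_i$ for $u,U$ evaluated at $(X_i,h_i)$.

Let $\mathbb P$ be the law of this system. Under a reference law $\mathbb P_0$, let $G,V,W,Y$ be standard normal and let the $(X_i,Z_i)$ have law $\mu$, all independently. Since $h_{i,k}$ involves no state after time $k$,
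$$\frac{d\mathbb P}{d\mathbb P_0}=e^H,\qquad H=\sum_\alpha\sum_{i\in\mathcal N_\alpha}\Big[\ell(X_i,h_i)+Y_i^{\mathsf T}\sqrt{b_\alpha}\,\sigma_i-\tfrac12\sigma_i^{\mathsf T}b_\alpha\sigma_i\Big].$$
Define $L=E_0[e^H|D]$ and $\Phi=n^{-1}E\log L$. With one block, the parameters $(t,a,b)=(1,0,0)$ give $\Phi=F_n$, while $(0,q,r)$ give $\Phi=\psi(q,r)$.

Brackets $\langle\cdot\rangle$ denote posterior expectation given $D$. Superscripts $1,2$ denote independent posterior draws. The *overlaps* and their means are
$$Q_\alpha=\frac1{n_\alpha}\sum_{i\in\mathcal N_\alpha}\sigma_i^1(\sigma_i^2)^{\mathsf T},\quad R_\alpha=\frac1{n_\alpha}\sum_{i\in\mathcal N_\alpha}u_i^1(u_i^2)^{\mathsf T},\quad q_\alpha=E\langle Q_\alpha\rangle,\quad r_\alpha=E\langle R_\alpha\rangle .$$
A posterior draw and the true hidden variables have the same joint law with $D$, so they obey the same moment bounds.

### C. Proof for Theorem

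We first state four lemmas. Their estimates are uniform over block sizes and over admissible parameters with bounded $b_\alpha$. Put
$$M_\beta=\frac1n\sum_{j\in\mathcal N_\beta}(\sigma_j\sigma_j^{\mathsf T}-\rho).$$

**Lemma 1:** *(i) Every moment of $\Lambda(x_{i,k})$, $h_i$, $u_i$ and $n^{-1}\log L$ is bounded, and $E[u_iu_i^{\mathsf T}]\preceq KI$.*

*(ii) For every $\theta$, $\|M_\beta\|_\theta\le C_\theta n^{-1/2}$ and $\|\sum_{i\in\mathcal N_\alpha}U_i\|_\theta\le C_\theta n^{1/2}$.*

*(iii) $\mathrm{KL}\big(\operatorname{law}((X_i,Z_i)_{i\le n})\,\|\,(\mu^*)^{\otimes n}\big)\le C$. In the model (2), the law of $(X_1,Z_1)$ tends to $\mu^*$ in total variation.*

**Lemma 2:** $\|n^{-1}\log L-\Phi\|_2\to0$.

**Lemma 3:** *For each $n$, the quantities $\Phi,q_\alpha,r_\alpha$ are continuous in the parameters. Along an admissible line segment, $\Phi$ is absolutely continuous and*
$$\dot\Phi=\frac12\sum_{\alpha,\beta}p_\alpha p_\beta\,\dot t_{\alpha\beta}\,E\langle R_\alpha\cdot Q_\beta\rangle+\frac12\sum_\alpha p_\alpha\big(\dot a_\alpha\cdot r_\alpha+\dot b_\alpha\cdot q_\alpha\big)+o(1)\max|\dot t_{\alpha\beta}|.\tag{9}$$
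*For fixed $t_{\alpha\beta}$, all $q_\alpha$ and $r_\alpha$ are nondecreasing in every $a_\beta$ and $b_\beta$, in the matrix order.*

**Lemma 4:** *Fix the $t_{\alpha\beta}$, and let $\varepsilon$ range over a fixed bounded interval. Suppose that all $a_\alpha(\varepsilon)$ and $b_\alpha(\varepsilon)-\varepsilon I$ are nondecreasing, and that $p_\beta$ is bounded away from zero. Then, uniformly over such families,*
$$\int\big|E\langle R_\alpha\cdot Q_\beta\rangle-r_\alpha\cdot q_\beta\big|\,d\varepsilon\to0 .$$

By Lemmas 1 and 3, $\Phi$ is Lipschitz uniformly in $n$. Taking $t=0$ shows that $\mathsf T$ is continuous, takes values in $\mathcal Q\times\mathcal R$, and satisfies
$$\mathsf T=(2\nabla_r\psi,\ 2\nabla_q\psi).\tag{10}$$

We also use the Hessian formula for the Gaussian channel [21]. Along a segment in the direction $\Delta$, the second derivative of $r\mapsto\mathrm{MI}(\sigma;\sqrt r\sigma+N)$ is $-\frac12E\operatorname{tr}(\Delta\mathsf C\Delta\mathsf C)$, where $\mathsf C$ is the posterior covariance of $\sigma$. We have $\psi(q,r)=\psi(q,0)+\frac12r\cdot\rho-\mathrm{MI}(\sigma;Y|V,Z)$, so
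$$\frac{d^2}{ds^2}\psi(q,r+s\Delta)=\tfrac12E\big|\mathsf C^{1/2}\Delta\mathsf C^{1/2}\big|^2,\qquad\mathsf C=\operatorname{Cov}(\sigma|O).\tag{11}$$
Thus $\Theta$ is convex in $r$. By (10), if $(q,r)$ solves (4), then $r$ minimizes $\Theta(q,\cdot)$. Hence
$$\Theta^*\le\max_{\mathcal Q}\min_{\mathcal R}\Theta.\tag{12}$$

#### 1) Lower Bound

Fix $q\in\mathcal Q$ and $\varepsilon_0\in(0,1)$. Use one block. For $s\in[0,1]$ and $\varepsilon\in[0,\varepsilon_0]$, set
$$t=1-s,\qquad a=sq,\qquad b(0)=\varepsilon I.$$
Divide $[0,1]$ into equal intervals. On each interval, let $\dot b$ equal the value of $r_1$ at its left endpoint. By uniform continuity, we may choose the mesh, depending on $n$, so that $|\dot b-r_1|\le1/n$ for all $s$ and $\varepsilon$.

The monotonicity in Lemma 3 and induction over the intervals show that $b(s)-\varepsilon I$ is nondecreasing in $\varepsilon$. So Lemma 4 applies at every $s$. After averaging over $\varepsilon$, (9) becomes
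$$2\dot\Phi=-r_1\cdot q_1+q\cdot r_1+\dot b\cdot q_1+o(1)=q\cdot\dot b+o(1).$$
The matrix $\bar r=\int_0^1\dot b\,ds$ lies in $\mathcal R$, by Lemma 1(i). At the two ends of the path, $\Phi$ is within $C\varepsilon_0$ of $F_n$ and of $\psi(q,\bar r)$. Therefore $F_n$ is within $C\varepsilon_0+o(1)$ of the average of $\Theta(q,\bar r)$ over $\varepsilon$. Since $q$ and $\varepsilon_0$ are arbitrary,
$$\liminf_nF_n\ge\max_{\mathcal Q}\min_{\mathcal R}\Theta.\tag{13}$$

#### 2) Upper Bound

Fix a small $\varepsilon_0>0$ and put $t=1-5\varepsilon_0/\lambda_{\min}(\rho)$. For $\varepsilon\in[\varepsilon_0,4\varepsilon_0]$, consider the one-block system with parameters $(t,\varepsilon I,\varepsilon I)$. Denote its values of $\Phi,q_1,r_1$ by $F_n(\varepsilon),q(\varepsilon),r(\varepsilon)$. Then $|F_n(\varepsilon)-F_n|\le C\varepsilon_0$. Both matrices are nondecreasing in $\varepsilon$, and $q(\varepsilon)\preceq\rho+Cn^{-1/2}I$. We write $\operatorname{av}$ for the average over $\varepsilon\in[2\varepsilon_0,3\varepsilon_0]$.

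Fix $0<\eta\le\varepsilon_0^2$. We detach a block $\mathcal N_2$ of proportion $p=\lfloor\eta n\rfloor/n$. Let $\Delta=(\Delta_a,\Delta_b)$ be one of $0$, $\pm\varepsilon_0(B,0)$ or $\pm\varepsilon_0(0,B)$, with $B\in\mathcal B$. For $s\in[0,1]$, set
$$\begin{gathered}t_{11}=t\Big(1+\frac{sp}{1-p}\Big),\qquad t_{12}=t_{21}=t_{22}=t(1-s),\qquad a_1=b_1=\varepsilon I,\\ a_2=\varepsilon I+\Delta_a+st\,q(\varepsilon),\qquad b_2=\varepsilon I+\Delta_b+st\,r(\varepsilon).\end{gathered}\tag{14}$$
Here $c_1=(1-t)\rho-\varepsilon I$ and $c_2=c_1-\Delta_a+st(\rho-q(\varepsilon))$. The path is therefore admissible for large $n$, and Lemma 4 applies to it at every $s$.

At $s=0$ we have the one-block system, with the parameters of $\mathcal N_2$ shifted by $\Delta$. Call its value $\Phi^0(\Delta)$. At $s=1$, the first block is a network of size $n_1$ and the second consists of independent units. Hence the final value is
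$$(1-p)F_{n_1}(\varepsilon)+p\,\psi(\omega+\Delta),\qquad\omega=\big(\varepsilon I+tq(\varepsilon),\ \varepsilon I+tr(\varepsilon)\big).$$

*Step 1: the mean overlaps of the first block barely change.* Put $\delta=\sqrt\eta$. Every main term of (9) along (14) is $O(p)$. At $s=0$, resetting the parameters of the second block to those of the first also costs $O(p)$. Both statements remain true if $a_1$ or $b_1$ is moved by $\pm\delta B$. Thus, for large $n$ and every $s$, the values of $\Phi$ at these parameters are within $C\eta$ of the one-block values.

Both functions have monotone gradients. Comparing their forward difference quotients gives
$$(1-p)\,B\cdot r_1\le\frac2\delta\big[\Phi(a_1+\delta B)-\Phi(a_1)\big]\le B\cdot r(\varepsilon+\delta)+C\delta .$$
Backward quotients give the lower bound $B\cdot r(\varepsilon-\delta)-C\delta$. Varying $b_1$ gives the same bounds for $q_1$. The traces of $q(\varepsilon)$ and $r(\varepsilon)$ are bounded and monotone, so
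$$\operatorname{av}\big(|q_1-q(\varepsilon)|+|r_1-r(\varepsilon)|\big)\le C\sqrt\eta/\varepsilon_0.\tag{15}$$

*Step 2: integration along the path.* Abbreviate $q=q(\varepsilon)$ and $r=r(\varepsilon)$. By Lemmas 3 and 4,
$$\frac{2\dot\Phi}{tp}=(1-p)(r_1\cdot q_1-r_1\cdot q_2-r_2\cdot q_1)-p\,r_2\cdot q_2+q\cdot r_2+r\cdot q_2,$$
up to an error whose average absolute value tends to zero. By (15), we may replace $q_1,r_1$ by $q,r$. The terms in $q_2$ and $r_2$ then cancel up to $O(p)$. Integrating in $s$ gives
$$\Phi^0(\Delta)=(1-p)F_{n_1}(\varepsilon)+p\Big[\psi(\omega+\Delta)-\frac t2\,q\cdot r+\mathcal E_\Delta\Big],\tag{16}$$
where $\limsup_n\operatorname{av}|\mathcal E_\Delta|\le C\sqrt\eta/\varepsilon_0$.

*Step 3: $\omega$ almost solves (4).* At $s=0$ and $\Delta=0$, all units are exchangeable, so $q_2=q$ and $r_2=r$. Monotonicity of the gradient gives
$$\Phi^0(\Delta)-\Phi^0(0)\ge\tfrac p2(\Delta_a\cdot r+\Delta_b\cdot q).$$
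Subtracting two instances of (16), we obtain
$$\psi(\omega+\Delta)-\psi(\omega)\ge\tfrac12(\Delta_a\cdot r+\Delta_b\cdot q)-|\mathcal E_\Delta|-|\mathcal E_0|.$$
Use both signs and all $B\in\mathcal B$, and divide by $\varepsilon_0$. Since $|\omega-(q,r)|\le C\varepsilon_0$, (10) yields
$$|\mathsf T(\omega)-\omega|\le C\varepsilon_0+C\varpi(C\varepsilon_0)+\frac C{\varepsilon_0}\sum_\Delta|\mathcal E_\Delta|.\tag{17}$$
Here $\varpi$ is the modulus of continuity of $\mathsf T$ on $\mathcal Q\times\{0\preceq r\preceq(K+1)I\}$.

*Step 4: conclusion.* By compactness, for each $\kappa>0$ there is $C_\kappa$ such that
$$\Theta(\omega)\le\Theta^*+\kappa+C_\kappa|\mathsf T(\omega)-\omega|$$
on that set. Insert this and (17) in (16) with $\Delta=0$, and average. The number $\bar F=\limsup_n\operatorname{av}F_n(\varepsilon)$ then satisfies
$$\bar F\le(1-\eta)\bar F+\eta\Big[\Theta^*+\kappa+C'_\kappa\big(\varepsilon_0+\varpi(C\varepsilon_0)+\sqrt\eta/\varepsilon_0^2\big)\Big].$$
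So $\bar F$ is at most the bracket. Let $\eta$, then $\varepsilon_0$, then $\kappa$ tend to zero. We obtain $\limsup_nF_n\le\Theta^*$. Together with (12) and (13), this proves (i).

#### 3) Error Distribution

A *probe* is a measurable function $g$ of the path with values in $[0,1/2]$. Select each unit independently with probability $\delta$, and announce the selection. A selected unit reports a bit $\zeta=\pm1$ with conditional mean $g(X)$. We also allow countable mixtures of probes, with an independent, announced choice for each unit. The quantities below are then averaged over that choice. The records and probes together form another sensor, so (i) applies.

Let $\mathcal A_{\pi,\delta}$ be generated by $G$ and the available records and probes of units $2,\dots,n$. In this part, $Z_1$ is the full record of unit 1 and $Z_1^\pi$ is its possibly blank version. Define
$$\Psi(y)=\tfrac{1+y}2\log(1+y)+\tfrac{1-y}2\log(1-y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)},$$
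$$e_n(\pi,\delta)=E\Psi\big(E[g(X_1)|\mathcal A_{\pi,\delta},Z_1^\pi]\big),\qquad\chi_\pi(q,r)=E\Psi\big(E[g(X)|O]\big),$$
and let $\bar\chi(\pi)=\max_{\mathcal M_\pi}\chi_\pi$. By Jensen's inequality, $e_n$ is nondecreasing in both arguments.

*Step 1: differentiating the variational formula.* The chain rule for relative entropy gives
$$\partial_\delta F_n=e_n(\pi,\delta)-E\log\big(2\mu(\zeta_1|Z_1^\pi)\big),$$
where $\mu(\zeta|Z^\pi)\in[1/4,3/4]$ is the conditional probability of the bit under zero input. In the same way, the probes add $\delta[\chi_\pi-E\log(2\mu(\zeta|Z^\pi))]$ to $\psi$. In particular, $\chi_\pi$ is continuous. The two logarithmic terms agree in the limit by Lemma 1(iii). Hence (i) gives
$$\lim_n\int_0^\delta e_n(\pi,s)\,ds=\max_{\mathcal Q}\min_{\mathcal R}(\Theta_\pi+\delta\chi_\pi)-\Theta_\pi^*.\tag{18}$$

We claim that the right side is $\delta\bar\chi(\pi)+o(\delta)$. First, any two minimizers $r,r'$ of $\Theta_\pi(q,\cdot)$ on $\mathcal R$ give the same value of $\chi_\pi$. Indeed, (11) at their midpoint shows that they agree as quadratic forms on the range of $\mathsf C$. Observing $Y$ does not change the support of the conditional law of $\sigma$. That range is therefore the direction space of the affine hull of the support of $\sigma$ given $(V,Z)$. Given $(V,Z)$, the Gaussian channel depends on $r$ only through its restriction to this space. So $r$ and $r'$ give equivalent observations.

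Now let $(q_\delta,r_\delta)$ be a maximizing solution for the probed model. Its limit points as $\delta\to0$ lie in $\mathcal M_\pi$, by continuity of $\mathsf T$ and of the max-min value. If $\tilde r_\delta$ minimizes $\Theta_\pi(q_\delta,\cdot)$ on $\mathcal R$, the right side of (18) is at most $\delta\chi_\pi(q_\delta,\tilde r_\delta)$. Conversely, take $(q,r)\in\mathcal M_\pi$, and let $\hat r_\delta$ minimize $(\Theta_\pi+\delta\chi_\pi)(q,\cdot)$ on $\mathcal R$. Then the right side is at least $\delta\chi_\pi(q,\hat r_\delta)$. In both cases, the limit points of the second argument minimize $\Theta_\pi$ at the limiting $q$. The claim follows.

Since $e_n$ is monotone in $\delta$, we conclude that
$$\limsup_ne_n(\pi,0)\le\bar\chi(\pi)\le\liminf_ne_n(\pi,\delta)\qquad\text{for every }\delta>0.\tag{19}$$

*Step 2: removing the probes.* Given the announced choices, the bits have entropy at most $n\delta\log2$. Differentiate, with respect to $\pi$, their mutual information with the available records given $G$. The chain rule and exchangeability give
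$$\int_0^1\mathrm{MI}(Z_1;\mathcal A_{\pi,\delta}\,|\,\mathcal A_{\pi,0})\,d\pi\le\delta\log2.\tag{20}$$
For a function $f$ of the path, define the seminorm
$$\mathsf d(f)=\int_0^1E\big|E[f(X_1)|\mathcal A_{\pi,\delta}]-E[f(X_1)|\mathcal A_{\pi,0}]\big|\,d\pi\ \le\ 2E|f(X_1)|.$$
Suppose that $f(X)=\int\tilde f(z)\mathsf S(dz|X)$ with $\tilde f$ bounded. Then we may replace $f(X_1)$ by $\tilde f(Z_1)$ in both conditional expectations. By (20) and Pinsker's inequality, $\mathsf d(f)\le C\sqrt\delta\sup|\tilde f|$.

Such functions are dense in $L^1$ of the path law under $\mu^*$. Otherwise the Hahn–Banach theorem would give a nonzero signed measure annihilated by $\mathsf S$, contrary to A4. By Lemma 1(iii), it follows that
$$\lim_{\delta\to0}\limsup_n\mathsf d(f)=0\qquad\text{for every bounded }f.$$

We next condition also on $Z_1$. By Bayes' formula, the corresponding difference for $g$ is at most
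$$\int[\mathsf d(g\lambda_z)+\mathsf d(\lambda_z)]\,\nu_0(dz).$$
Truncating $\lambda_z$ at a level $A$ changes this by at most $4E\int(\lambda_z(X_1)-A)_+\nu_0(dz)$. By Lemma 1(iii), that quantity vanishes as $n\to\infty$ and then $A\to\infty$. For fixed $A$, dominated convergence applies. Since $\Psi$ is Lipschitz on $[0,1/2]$,
$$\lim_{\delta\to0}\limsup_n\int_0^1[e_n(\pi,\delta)-e_n(\pi,0)]\,d\pi=0 .$$
Average over an interval $[\pi',\pi]$, and use monotonicity and (19). This gives
$$\bar\chi(\pi')\le\liminf_ne_n(\pi,0)\le\limsup_ne_n(\pi,0)\le\bar\chi(\pi)\qquad(\pi'<\pi).\tag{21}$$

*Step 3: choosing one maximizer for all probes.* As $\pi'\to\pi$, all limit points of $\mathcal M_{\pi'}$ lie in $\mathcal M_\pi$. If $\mathcal M_\pi=\{(q,r)\}$, then (21) gives
$$e_n(\pi,0)\to\chi_\pi(q,r)\qquad\text{for every probe.}\tag{22}$$

In general, choose probes $g_1,g_2,\dots$ that are dense among all probes in $L^1(\mu^*)$. By (21), each corresponding function $\bar\chi^{(j)}$ is nondecreasing. Outside a countable set of $\pi$, all of them are continuous, and then $e_n^{(j)}(\pi,0)\to\bar\chi^{(j)}(\pi)$. Applying (19) to the mixture with weights $2^{-j}$ gives
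$$\sum_j2^{-j}\max_{\mathcal M_\pi}\chi_\pi^{(j)}\le\max_{\mathcal M_\pi}\sum_j2^{-j}\chi_\pi^{(j)} .$$
So one point of $\mathcal M_\pi$ attains all the maxima. By density and Lemma 1(iii), it satisfies (22).

*Step 4: identifying the law.* Write $\Pi_ng$ and $\Pi g$ for the two conditional expectations in (7). Apply (22) to $sg$ for all $s\in[0,1]$. By the series for $\Psi$, every subsequential limit of $\Pi_ng$ has the same even moments as $\Pi g$. These moments determine a law on $[0,1/2]$, so $\Pi_ng\to\Pi g$ in distribution.

An affine change extends this to every bounded $g$. The Cramér–Wold device extends it to finite collections of bounded functions. For bounded continuous $f_1,f_2$,
$$E\big[f_1(g(X_1))\,f_2(\Pi_ng)\big]=E\big[\Pi_n(f_1\circ g)\,f_2(\Pi_ng)\big],$$
and the right side converges. This proves (7) for bounded $g$. Truncation and Lemma 1(i) give the general case and the convergence of moments. ∎

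## IV. EXAMPLES

We apply the theorem to networks with the two kinds of measurement noise considered in [1].

### A. Linear and Non-Gaussian

Consider
$$\mathbf x_{k+1}=\frac\gamma{\sqrt n}G\mathbf x_k+\mathbf w_k,\qquad\mathbf z_k=\mathbf x_k+\mathbf v_k,$$
with any $\gamma\ne0$ and with all units monitored. Let $\mathbf x_1$ and the $\mathbf w_k$ be standard normal, and let the components of $\mathbf v_k$ be uniform on $[-1,1]$. Conditions A1–A4 hold with $K=\gamma^2$, and $\rho$ is diagonal.

If $q$ and $r$ are diagonal, the time steps in (3) are independent, so $\mathsf T(q,r)$ is diagonal. The map $\mathsf T$ is monotone. Its iterations from $(0,0)$ and from $(\rho,KI)$ therefore converge to diagonal solutions that enclose every solution.

Let $\mathcal J(\tau)$ be the Fisher information of $v+\xi$, where $\xi\sim N(0,\tau)$ is independent of $v$. Put $v_{\rm eff}(\tau)=1/\mathcal J(\tau)-\tau$. The least mean squared error in estimating $\xi$ from $\xi+v$ is
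$$\tau-\tau^2\mathcal J(\tau)=\big(1/\tau+1/v_{\rm eff}(\tau)\big)^{-1}.$$
Write $c_k=\rho_{kk}-q_{kk}$ and $r_k=r_{kk}$ for $k<T$, and set $c_0=r_T=0$. The variance of $x_k$ given $V$ is $s_k=1+\gamma^2c_{k-1}$. Given $(V,Y)$, it is $\tau_k=(1/s_k+r_k)^{-1}$. Since $u_k=\gamma w_k$, equation (4) becomes
$$\frac1{c_k}=\frac1{s_k}+r_k+\frac1{v_{\rm eff}(\tau_k)},\qquad\frac{\gamma^2}{r_k}=s_{k+1}+\Big(r_{k+1}+\frac1{v_{\rm eff}(\tau_{k+1})}\Big)^{-1},\qquad1\le k<T.\tag{23}$$
This is a forward Riccati-type recursion coupled to a backward one.

Its positive solution is unique. To see this, write the density of $v+\xi$ as $e^{-\phi}$. Log-concavity and Gaussian smoothing give $0\le\phi''\le1/\tau$. The classical identities $\mathcal J=E\phi''$ and $\mathcal J'=-E(\phi'')^2$ then give
$$-\mathcal J/\tau\le\mathcal J'\le-\mathcal J^2.$$
So $v_{\rm eff}(\tau)$ is nondecreasing and $v_{\rm eff}(\tau)/\tau$ is nonincreasing. Hence (23) defines a monotone map of the positive vector $(c_k,1/r_k)_{k<T}$. Multiplying this vector by $\theta>1$ multiplies each output by strictly less than $\theta$. Taking $\theta$ to be the largest coordinate ratio between two distinct solutions gives a contradiction.

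The theorem therefore applies at $\pi=1$. Each coordinate of the second term in (1) converges to
$$E[\xi\,|\,\xi+v]-\xi,\qquad\xi\sim N(0,s_T).$$
This variable is nondegenerate and bounded by $2$, so it is not normal.

### B. Nonlinear and Gaussian

Consider the stochastic volatility network
$$\mathbf x_{k+1}=\tfrac12\mathbf x_k+\frac\gamma{\sqrt n}G\tanh(\mathbf x_k)+\mathbf w_k,\qquad z_{i,k}=e^{x_{i,k}/2}v_{i,k},$$
with standard normal initial states and noises.

A1 holds with $K=\gamma^2$, and A2 holds with $\Lambda(x)=1+|x|$. A3 holds because each output has positive conditional variance given the earlier outputs. For A4, note that $\log z^2=x+\log v^2$. The characteristic function of $\log v^2$ is $2^{is}\Gamma(\frac12+is)/\Gamma(\frac12)$, which has no zeros.

Thus, for every $\gamma$ and all but countably many $\pi$, the limiting error is that of the scalar model $x_{k+1}=x_k/2+\gamma h_k+w_k$ with the observations (3), at a maximizing solution of (4).

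The same conclusion holds for the binary network with hidden units studied in [11]. There $P(x'|h)=e^{\gamma hx'}/(2\cosh\gamma h)$ for $x'=\pm1$, and monitored units are observed exactly.

## V. CONCLUSIONS AND DISCUSSION

For the networks (2) under A1–A4, the second term in the decomposition of [1] has an exact limiting law, outside a countable set of monitoring probabilities. The law is that of one unit with two additional Gaussian observations. Equation (4) determines the possible strengths of these observations, and the potential (5) selects among its solutions. Neither depends on $n$.

The horizon is fixed, and we obtain no rate of convergence. A1 excludes uniform process noise, although uniform measurement noise is allowed. Part (c) of the corollary takes $m\to\infty$ first, and a PF may need very many particles in high dimension [22]. The steady-state limit, and the question of when an efficient filter attains the law (7), remain open.

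## APPENDIX

### A. Lemma 1

By A1, $\ell_k(h+s)-\ell_k(h)\ge su_k-Ks^2/2$. Integrating the exponential gives
$$\int e^{su_k}P_k(dx'|x,h)\le e^{Ks^2/2}.\tag{24}$$
Hence the score has bounded moments, and we may differentiate $\int e^{\ell_k}dP_k(\cdot|x,0)=1$ twice. Given the past, both $u_k$ and $\partial_h^2\ell_k+u_k^2$ have mean zero. This gives $E[u_iu_i^{\mathsf T}]\preceq KI$. By Taylor's formula, it also gives
$$\mathrm{KL}\big(P_k(\cdot|x,h)\,\|\,P_k(\cdot|x,h')\big)\le K(h-h')^2/2.\tag{25}$$
For $k\le l$, the entries $(U_i)_{kl}$ are centered and independent over $i$, given $G,V,W$ and the states up to time $l$. The Marcinkiewicz–Zygmund (MZ) inequality gives the bound on $\sum U_i$.

We next integrate out $G$, as in mean-field theory [13]. Under $\mathbb P_0$, given the paths, the inputs are independent with laws $N(0,\Sigma_\alpha)$, where $\Sigma_\alpha=\rho+\sum_\beta t_{\alpha\beta}M_\beta$. Under $\mathbb P$, the pair $(X,h)$ has density $\exp\sum_i\ell(X_i,h_i)$ with respect to this reference law.

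The same joint law is produced by the inputs $h_i=\operatorname{ch}(\Sigma_\alpha)\xi_i$, with independent standard normal $\xi_i$. Here $\operatorname{ch}$ is the lower triangular Cholesky factor, with a zero column at each zero pivot. Its $k$th row depends only on the outputs up to time $k$, so this is again a causal system. In this representation,
$$|h_{i,k}|^2\le C|\xi_i|^2\Big(1+\frac1n\sum_j\sigma_{j,k}^2\Big).$$
Induction on $k$, using A2, bounds all moments of $\Lambda(x_{i,k})$ and $h_i$.

Since $|\ell(X_i,h_i)|\le|u_i||h_i|+K|h_i|^2/2$, the moments of $H/n$ are bounded. Jensen's inequality gives $\log L\le\langle H\rangle$, and a change of measure gives $\mathbb P(\log L<-s)\le e^{-s}$. This proves (i).

Let $E^*$ refer to a unit driven by $h_i^*=\operatorname{ch}(\rho)\xi_i$. We show by induction on $k$ that
$$\Big\|\frac1n\sum_{i\in\mathcal N_\beta}\big(f(\xi_i,x_{i,1:k})-E^*f\big)\Big\|_\theta\le C_{f,\theta}\,n^{-1/2}\tag{26}$$
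for every $\theta$ and every measurable $f$ bounded in absolute value by a polynomial in $|\xi|,\Lambda(x_1),\dots,\Lambda(x_k)$. For $k=1$ this is the MZ inequality.

Assume (26) at time $k$. It bounds the leading $k\times k$ block of each $M_\beta$. By A3, the map $\operatorname{ch}$ is smooth near $\rho$, and it grows at most linearly. Hence
$$\|h_{i,k}-h_{i,k}^*\|_\theta\le C_\theta n^{-1/2}.\tag{27}$$
Now take a function $f$ at time $k+1$. The new states are conditionally independent, so the MZ inequality lets us replace $f$ by its integral against $P_k(\cdot|x_{i,k},h_{i,k})$. The derivative of this integral in $h$ is $\int fu_k\,dP_k$, which is polynomially bounded by A2 and (24). By (27), we may then replace $h_{i,k}$ by $h_{i,k}^*$. Both replacements cost $O(n^{-1/2})$, and the induction hypothesis applies to the result. This proves (26), and hence (ii).

The chain rule, (25) and (27) give the entropy bound in (iii). In the model (2), superadditivity and exchangeability bound the relative entropy of one unit by $C/n$. Pinsker's inequality completes the proof. ∎

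### B. Lemma 2

We use two transportation inequalities. Let a law have relative entropy $\mathsf k$ with respect to a reference law. If the reference is standard Gaussian, the two laws can be coupled with mean squared distance at most $2\mathsf k$ [23]. If the reference is a product of $n$ laws, they can be coupled so that the mean number of differing coordinates is at most $\sqrt{n\mathsf k/2}$ [24].

Suppose that the lemma fails along a sequence of parameters. The centered variable $n^{-1}\log L-\Phi$ has bounded fourth moments. So, along a subsequence, there is $\kappa>0$ with
$$\mathbb P(\log L\ge n\Phi+\kappa n)\ge\kappa,\qquad\mathbb P(\log L\le n\Phi)\ge\kappa.\tag{28}$$
Let $\mathbb P'$ be $\mathbb P$ conditioned on the second event. Then $\mathbb P'\le\mathbb P/\kappa$, so the moment bounds persist, and $\mathrm{KL}(\mathbb P'\|\mathbb P)\le\log(1/\kappa)$. We couple a system with law $\mathbb P$ to a primed system with law $\mathbb P'$.

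*The coupling.* First couple the Gaussian arrays $(G,V,W,N)$ at distance $O_P(1)$. Then generate the states, one time step after another, and finally the records. At each stage, the conditional law under $\mathbb P$ is a product over units.

By the chain rule and the second transportation inequality, the conditional law under $\mathbb P'$ can be coupled to the product law at the primed history with $O(\sqrt n)$ expected disagreements. Couple this product, unit by unit, to the product at the unprimed history. By (25), a unit whose paths have agreed so far disagrees with probability at most $\sqrt K|h_{i,k}-h'_{i,k}|$. At the initial and record stages this probability is zero.

Suppose that only $o_P(n)$ units have disagreed up to time $k$. Fourth moments give $\sum_i|\sigma_{i,k}-\sigma'_{i,k}|^2=o_P(n)$. Since $\|G\|_{\rm op}=O_P(\sqrt n)$, (8) gives $\sum_i|h_{i,k}-h'_{i,k}|^2=o_P(n)$. So the next stage adds only $o_P(n)$ disagreements. By induction, the set $J=\{i:(X_i,Z_i)\ne(X_i',Z_i')\}$ has size $o_P(n)$. It follows also that $|Y-Y'|^2=o_P(n)$.

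*Comparison of the likelihoods.* Given both systems, draw $(\tilde X,\tilde W)$ from the posterior given $D$. Form $\tilde X'$ by replacing each $\tilde X_i$, $i\in J$, with an independent draw from $\mu^*(\cdot|Z_i')$. Let $\tilde E$ average over these draws. The laws $\mu$ and $\mu^*$ are equivalent, so
$$\frac{L(D')}{L(D)}=\tilde E\Big[e^{H(D',\tilde X',\tilde W)-H(D,\tilde X,\tilde W)}\prod_{i\in J}\frac{d\mu(\cdot|Z_i')}{d\mu^*(\cdot|Z_i')}(\tilde X_i')\Big].$$
Put $\mathsf k(z)=\mathrm{KL}(\mu^*(\cdot|z)\|\mu(\cdot|z))$. Jensen's inequality gives
$$\log\frac{L(D')}{L(D)}\ge\tilde E\big[H(D',\tilde X',\tilde W)-H(D,\tilde X,\tilde W)\big]-\sum_{i\in J}\mathsf k(Z_i').\tag{29}$$

The function $f(z)=\mathsf k(z)+E^*\big[|\sigma|^2+|\nabla_h\ell(X,0)|^2\,\big|\,Z=z\big]$ is integrable under $\mu^*$. For each level $A$, the law of large numbers holds for $f1_{\{f>A\}}$ under $(\mu^*)^{\otimes n}$. It also holds under $\mathbb P$ and $\mathbb P'$, because the entropy bound in Lemma 1(iii) preserves events of vanishing probability. Therefore $\sum_{i\in J}f(Z_i')=o_P(n)$.

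The variables $(D,\tilde X,\tilde W)$ have their law under $\mathbb P$, so Lemma 1(i) applies to them. Let $\tilde\sigma,\tilde h$ and $\tilde\sigma',\tilde h'$ be the outputs and inputs of the two configurations. Cauchy–Schwarz and (8) now show that each of
$$\tilde E|\tilde\sigma-\tilde\sigma'|^2,\qquad\tilde E|\tilde h-\tilde h'|^2,\qquad\tilde E\sum_{i\in J}\big(|\tilde h_i|^2+|\tilde h_i'|^2\big)$$
is $o_P(n)$. For $i\notin J$ and $i\in J$, respectively, use
$$|\ell(X,h')-\ell(X,h)|\le|u||h'-h|+\tfrac K2|h'-h|^2,\qquad|\ell(X,h)|\le|\nabla_h\ell(X,0)||h|+\tfrac K2|h|^2 .$$
The remaining terms of $H$ are quadratic in $(Y,\sigma)$. Cauchy–Schwarz shows that the right side of (29) is $o_P(n)$.

Thus $\log L(D)\le\log L(D')+o_P(n)\le n\Phi+o_P(n)$, contrary to (28). ∎

### C. Lemma 3

The density $e^H$ is pointwise continuous in the parameters. By Scheffé's lemma it is continuous in $L^1(\mathbb P_0)$. With the moment bounds of Lemma 1, this gives continuity of $\Phi,q_\alpha,r_\alpha$.

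In the interior of a segment, the matrices in (8) have constant range, so their square roots are smooth. The derivatives of $e^H$, in the segment parameter or in a Gaussian coordinate, are $e^H$ times variables with all moments. By Fubini's theorem, $L$ is locally absolutely continuous along almost every such line. These facts justify the differentiation and the integrations by parts below.

Put $\bar L=\log L-n\Phi$. Since $n\Phi=E_0[L\log L]$ and $E_0L=1$,
$$n\dot\Phi=E_0[e^H\dot H\bar L].$$
Integrate by parts under $\mathbb P_0$, where the paths are independent of the Gaussian variables. For $i\in\mathcal N_\alpha$ and $j\in\mathcal N_\beta$, the contributions are
$$\begin{aligned}G_{ij}:&\quad\frac{\dot t_{\alpha\beta}}{2n}\Big(E[\bar L\,\sigma_j^{\mathsf T}U_i\sigma_j]+E\langle u_i^{\mathsf T}\sigma_j\rangle^2\Big),\\ V_i:&\quad\tfrac12\dot a_\alpha\cdot\big(E[\bar LU_i]+E[\langle u_i\rangle\langle u_i\rangle^{\mathsf T}]\big),\\ W_i:&\quad\tfrac12\dot c_\alpha\cdot E[\bar LU_i],\\ Y_i:&\quad\tfrac12\dot b_\alpha\cdot E[\langle\sigma_i\rangle\langle\sigma_i\rangle^{\mathsf T}].\end{aligned}$$
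The third line has no posterior term because $L$ does not depend on $W$. In the last line, the term from differentiating $e^H$ cancels the derivative of $-\frac12\sigma_i^{\mathsf T}b_\alpha\sigma_i$.

The posterior terms give the main terms of (9). Since $\dot a_\alpha+\dot c_\alpha=-\sum_\beta\dot t_{\alpha\beta}p_\beta\rho$, the remainder in $\dot\Phi$ is
$$\frac12\sum_{\alpha,\beta}\dot t_{\alpha\beta}\,E\Big[\frac{\bar L}n\,M_\beta\cdot\sum_{i\in\mathcal N_\alpha}U_i\Big].$$
By Hölder's inequality and Lemmas 1 and 2, each expectation is $o(1)\cdot n^{-1/2}\cdot n^{1/2}$. This proves (9).

Finally, increasing $a_\beta$ with $a_\beta+c_\beta$ fixed amounts to revealing part of the hidden Gaussian input. Increasing $b_\beta$ amounts to adding an independent Gaussian observation. Neither changes the law of $(X,h)$. The matrices $q_\alpha$ and $r_\alpha$ are second moments of conditional expectations, so they cannot decrease. ∎

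### D. Lemma 4

Overlap concentration is commonly deduced from concentration of $\log L$; see [15], [25]. We give the version needed here.

Fix $\delta>0$. Let $\Gamma(\varepsilon)$ be the increase of $\operatorname{tr}q_\beta$ when $b_\beta(\varepsilon)$ is increased by $\delta I$. If $\varepsilon+\delta$ lies in the interval, monotonicity gives $\Gamma(\varepsilon)\le\operatorname{tr}q_\beta(\varepsilon+\delta)-\operatorname{tr}q_\beta(\varepsilon)$. Also $\Gamma$ is bounded. Hence
$$\int\Gamma\,d\varepsilon\le C\delta.\tag{30}$$

Fix $\varepsilon$ and $B\in\mathcal B$. For $i\in\mathcal N_\beta$ and $0\le s\le\delta$, reveal $s\sqrt B\sigma_i$ plus an independent Brownian motion. At time $s$, this is equivalent to the system with parameter $b_\beta+sB$. Let $L(s)$ be its likelihood ratio. Let $\hat\sigma(s)$ and $\mathsf C(s)$ be the posterior mean and covariance of $(\sigma_i)_{i\in\mathcal N_\beta}$. With $\mathsf w$ the innovation Brownian motion, the filtering equations [26] are
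$$d\hat\sigma=\mathsf C\,(I\otimes\sqrt B)\,d\mathsf w,\qquad d\log L=\frac12\sum_i\hat\sigma_i^{\mathsf T}B\hat\sigma_i\,ds+\sum_i\hat\sigma_i^{\mathsf T}\sqrt B\,d\mathsf w_i.\tag{31}$$
The martingale property and monotonicity give $E|\hat\sigma(s)-\hat\sigma(0)|^2\le n_\beta\Gamma$. Hence
$$E\Big|B\cdot\langle Q_\beta\rangle-\frac2{\delta n_\beta}\log\frac{L(\delta)}{L(0)}\Big|\le C\sqrt\Gamma+\frac C{\sqrt{\delta n_\beta}} .$$
Lemma 2 applies to both likelihood ratios. Since $\langle Q_\beta\rangle$ is symmetric and $\mathcal B$ spans the symmetric matrices,
$$E|\langle Q_\beta\rangle-q_\beta|\le C\sqrt\Gamma+o(1).\tag{32}$$

Now take $B=I$. By (31), $\int_0^\delta E|\mathsf C(s)|^2ds=n_\beta\Gamma$. So $E\|\mathsf C(s)\|_{\rm op}\le\sqrt{n_\beta\Gamma/\delta}$ for some $s$. The law of total covariance then gives
$$E\|\mathsf C(0)\|_{\rm op}\le\sqrt{n_\beta\Gamma/\delta}+n_\beta\Gamma .$$
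Centering the two posterior draws one at a time shows that
$$\big\langle|Q_\beta-\langle Q_\beta\rangle|^2\big\rangle\le\frac C{n_\beta^2}\,\|\mathsf C(0)\|_{\rm op}\sum_{i\in\mathcal N_\beta}\langle|\sigma_i|^2\rangle .$$
With Cauchy–Schwarz and (32), this gives $E\langle|Q_\beta-q_\beta|\rangle\le C\sqrt\Gamma+o(1)$.

Integrate over $\varepsilon$, use (30), and let $n\to\infty$ and then $\delta\to0$. Thus $Q_\beta-q_\beta\to0$ in $L^1$, jointly in $\varepsilon$ and the randomness. Bounded fourth moments give convergence in $L^2$. Since $R_\alpha$ is bounded in $L^2$, the lemma follows from Cauchy–Schwarz. ∎
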